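# Comparison Geometry for Diffusion Models: Bending, Reach, and the Score Matching Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for diffusion models on manifold data deteriorate as curvature grows, but upper bounds do not reveal what curvature does to any exact quantity. We prove sharp comparison theorems for the optimal denoising score matching loss. For uniform data, the round sphere of radius $\tau$ uniquely minimizes this loss among closed $d$-manifolds with reach at least $\tau$. In the opposite direction, every nontrivial isometric bending of a sphere, Clifford torus, rotation group or Grassmannian strictly lowers it. In particular, the circle is the unique maximizer among closed curves of given length. Both results hold for every ambient dimension, early-stopping time and sample size. A conservation law explains the second result: for any choice of switching time, bending removes population loss from the large-noise regime and adds the same amount to the small-noise regime.

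## 1 Introduction

A diffusion model is trained by regression. Given a noisy sample, it predicts the injected noise, and the squared errors are integrated over noise levels. When the data lie on a low-dimensional manifold, the statistical rates of this procedure are governed by the intrinsic dimension [TY24, ADR24, FSLN26].

Zhang, Huang, Zhao, Wang and Chen [ZHZWC26] study the additional effect of curvature. They decompose the score separately at large and small noise, and isolate an interaction term that vanishes for linear data. Their approximation and estimation bounds worsen as the reach $\tau$ decreases, with the dominant error arising at small noise.

Their data model consists of a Riemannian manifold, a density, and an isometric embedding into $\mathbb R^D$. The reach depends on the embedding, which can be varied while the other two stay fixed. A loop of wire can be bent without changing its length, and angles or rotations admit many isometric encodings as vectors. Treating the embedding as a variable raises two extremal questions.

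**Q1**: *Among all manifolds with a given dimension and reach, which has the smallest optimal score matching loss?*

**Q2**: *For a fixed Riemannian manifold, how does bending change the loss at large and small noise? Can one embedding be extremal at all noise levels?*

### 1.1 Contribution

Let $L_\infty(\mathcal M,t)$ be the smallest population loss for uniform data on $\mathcal M$ with early-stopping time $t$. Let $L_n(\mathcal M,t)$ be the expected smallest training loss on $n$ samples.

**Theorem (Informal).** *The following hold for all $t>0$ and $2\le n\le\infty$, in every ambient dimension.*

1. *If $\mathcal M$ is a closed $d$-manifold with reach at least $\tau$, then $L_n(\mathcal M,t)\ge L_n(\mathbb S^d_\tau,t)$, with equality only for the round sphere of radius $\tau$ (Theorem 4.1).*
2. *For spheres, rotation groups, Grassmannians and their products, the standard embedding uniquely maximizes $L_n(\cdot,t)$ among isometric embeddings. Every flat two-dimensional torus also has an explicit maximizer that is independent of $n$ and $t$ (Theorem 4.2).*
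3. *A closed surface with Gauss curvature at least $1/r^2$ satisfies $L_n(\mathcal M,t)\le L_n(\mathbb S^2_r,t)$ (Theorem 4.3).*

*For $n=\infty$, the embeddings in part 2 also uniquely minimize the loss incurred before time $t$ (Corollary 5.2).*

The proofs use two concavity properties of the loss. Concavity in the distribution gives part 1, because the uniform measure on $\mathcal M$ is an exact mixture of expanded copies of $\mathbb S^d_\tau$. Concavity in squared distances gives part 2, because bending shortens chords on average, even though it may lengthen individual chords.

These results concern the optimal value of the loss. They do not bound the excess risk of a network class.

### 1.2 Related Work

Nonasymptotic bounds on the denoising error for manifold data carry unspecified constants and logarithmic factors [ADR24, PAD24]. Exact curvature terms are known in small-noise expansions of the score [LY26, R26, BD26]. The effect of an encoder on Fisher information is studied in [GMLZL26], and the floor of the denoising loss in [RZ26]. We are not aware of an earlier result identifying the extremal manifold under a curvature bound, or the extremal bending of a closed manifold, at a fixed noise level.

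The closest result is the entropic Kneser–Poulsen theorem of Aishwarya and Li [AL25]: contracting all pairwise Euclidean distances cannot increase entropy after Gaussian smoothing. It does not answer Q2, since bending a circle into an oval increases some distances. We use it for Q1, after constructing the mixture to which it applies. Concavity of Gaussian mutual information in a matrix signal-to-noise ratio is also known [PP09, RPD18]. Lemma 3.2 combines these two facts in the form we need.

For the circle, our averaged chord inequality is due to Lükő [L66]; see also [ACFGH03]. His theorem covers the case $n=2$ for closed curves. Averaging embeddings over symmetries goes back at least to [AMM85], and reduced lattice bases are used for least-distortion embeddings of tori in [HLVZ23]. The bow lemma is a standard tool under normal curvature bounds [P24], and averaging over the geodesic flow is classical [C80]. Further borrowed arguments are credited where they appear.

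**Notation.** We write $f_\#\mu$ for a pushforward, $\|\cdot\|_F$ for the Frobenius norm, and $I(\cdot\,;\cdot)$ for mutual information in nats. The vector $Z$ is standard Gaussian and independent of the data. The round $d$-sphere of radius $r$ is $\mathbb S^d_r$, and $\mathbb S^d=\mathbb S^d_1$.

## 2 Preliminary: Embedded Manifold and Optimal Loss

### 2.1 Curvature and Short Maps

Throughout, $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected submanifold of dimension $d\ge1$ without boundary. Its normalized volume measure is $\mu_{\mathcal M}$, its geodesic distance is $d_{\mathcal M}$, and its exponential map at $x$ is $\mathrm{Exp}_x$. We write $\mathrm{II}$ for the second fundamental form and $H=\operatorname{tr}\mathrm{II}$ for the mean curvature vector.

We say that $\mathcal M$ has *normal curvature at most $1/\tau$* if $\|\mathrm{II}(v,v)\|\le1/\tau$ for all unit tangent vectors $v$. Equivalently, its geodesics have curvature at most $1/\tau$ in $\mathbb R^D$. This holds whenever the reach is at least $\tau$ [NSW08, Proposition 6.1].

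A map $f$ from $\mathcal M$ to a Euclidean space is *short* if $\|f(x)-f(y)\|\le d_{\mathcal M}(x,y)$ for all $x,y$. Every isometric embedding is short. The map is *rigid* if $\|f(x)-f(y)\|=\|x-y\|$ for all $x,y$.

### 2.2 Diffusion Model

Let $X_0\sim P$ have bounded support. The forward process has marginals $X_t=\alpha_tX_0+\sqrt{h_t}Z$, where $\alpha_t=e^{-t/2}$ and $h_t=1-e^{-t}$. Its signal-to-noise ratio is $\lambda_t=\alpha_t^2/h_t$. The optimal loss at time $t$ is
$$
e(P,t)=\min_s\mathbb E\Big\|s(X_t)+\frac{X_t-\alpha_tX_0}{h_t}\Big\|^2=\frac{\alpha_t^2}{h_t^2}\,\mathrm{mmse}(P,\lambda_t),
$$
where $\mathrm{mmse}(P,\lambda)=\mathbb E\|X_0-\mathbb E[X_0\mid\sqrt\lambda X_0+Z]\|^2$. Since $d\lambda_t/dt=-\alpha_t^2/h_t^2$, the I-MMSE identity [GSV05] gives
$$
L_\infty(P,t):=\int_t^\infty e(P,u)\,du=\int_0^{\lambda_t}\mathrm{mmse}(P,\lambda)\,d\lambda=2I(X_0;X_t).\tag{1}
$$
This is the minimum of the objective in [ZHZWC26], with infinite horizon and without the normalizing factor. A finite horizon $T$ changes it by $O(e^{-T})$.

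For the empirical measure $\hat P_n$ of $n$ independent samples, define
$$
L_n(P,t)=\mathbb E\,L_\infty(\hat P_n,t).
$$
We abbreviate $L_n(\mu_{\mathcal M},t)$ to $L_n(\mathcal M,t)$, and likewise for $e$. Rigid maps leave these quantities unchanged, so manifolds in different ambient spaces can be compared. Unless stated otherwise, $t>0$ and $2\le n\le\infty$ are arbitrary, and $\lambda=\lambda_t$.

## 3 Structure in the Optimal Loss

The proofs for this section are in Appendix A.

### 3.1 Warmup: Linear Subspace Data

Suppose $P$ is supported on a convex subset of a linear subspace. Geodesic and Euclidean distances then agree, so every bending contracts all pairwise distances. By [AL25] and (1), the flat embedding maximizes $L_n(\cdot,t)$.

A closed manifold has no flat embedding, and this argument no longer applies. We need to know how the loss responds to averaging.

### 3.2 Two Concavity Properties

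**Lemma 3.1 (Mixing).** *If $P=\int P_x\,dQ(x)$ and all $P_x$ are supported in one bounded set, then*
$$L_n(P,t)\ge\int L_n(P_x,t)\,dQ(x).$$

For $n=\infty$ this is concavity of entropy. For finite $n$ it needs a separate argument, since on the right side all $n$ samples come from the same component.

The second property involves a *replica pair* for a map $f$ and a measure $\mu$. Draw $U\sim\mu$, observe $\sqrt\lambda f(U)+Z$, and draw $U'$ from the posterior. For finite $n$, first replace $\mu$ by a random empirical measure $\hat\mu_n$.

**Lemma 3.2 (Interpolation).** *Let $\mu$ be a probability measure on a separable metric space, and let $f,g$ be bounded continuous maps into Euclidean spaces. Set*
$$\Delta(u,u')=\|g(u)-g(u')\|^2-\|f(u)-f(u')\|^2.$$
*Let $\omega_s$ be the law of the replica pair for the map $(\sqrt{1-s}\,f,\sqrt s\,g)$. Then $\mu\otimes\mu\ll\omega_s$ and*
$$
L_n(g_\#\mu,t)-L_n(f_\#\mu,t)=\frac\lambda2\int_0^1\!\!\int\Delta\,d\omega_s\,ds\ \le\ \frac\lambda2\int\Delta\,d\omega_0.\tag{2}
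$$
*The inequality is strict unless $\Delta=0$ almost everywhere for $\mu\otimes\mu$.*

The measure $\omega_0$ does not depend on $g$, so it inherits every symmetry of the reference map $f$.

### 3.3 Nonlinear Manifold Data

#### 3.3.1 Decomposition into Expanded Spheres

The analysis in [ZHZWC26] splits the data distribution into local measures on exponential charts. We use one chart at every point and choose the local measures so that each can be compared with a sphere.

**Lemma 3.3 (Sphere decomposition).** *Suppose $\mathcal M$ has normal curvature at most $1/\tau$. Fix $o\in\mathbb S^d_\tau$. For $x\in\mathcal M$, identify $T_o\mathbb S^d_\tau$ isometrically with $T_x\mathcal M$ and define*
$$E_x=\mathrm{Exp}_x\circ\mathrm{Exp}_o^{-1}:\mathbb S^d_\tau\setminus\{-o\}\to\mathcal M,\qquad \nu_x=(E_x)_\#\mu_{\mathbb S^d_\tau}.$$
*Then*
$$
\|E_x(u)-E_x(u')\|\ge\|u-u'\|\quad\text{for all }u,u',\qquad\text{and}\qquad\mu_{\mathcal M}=\int\nu_x\,d\mu_{\mathcal M}(x).
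$$

#### 3.3.2 Averaged Chords

We call the following embedded manifolds *models*.

- **(M1)** Round spheres; the groups $SO(m)\subset\mathbb R^{m\times m}$; real and complex Grassmannians, represented by orthogonal projection matrices; and finite products of rescaled copies of these.
- **(M2)** The tori $\{(r_1e^{i\theta_1},r_2e^{i\theta_2},r_3e^{i(\theta_1+\theta_2)})\}\subset\mathbb C^3$, with $r_1,r_2>0$ and $r_3\ge0$.

Every flat two-dimensional torus is isometric to one in (M2). Indeed, in a reduced lattice basis its metric is $a\,d\theta_1^2+2b\,d\theta_1d\theta_2+c\,d\theta_2^2$ with $0\le2b\le\min(a,c)$. Take $(r_1^2,r_2^2,r_3^2)=(a-b,c-b,b)$.

**Lemma 3.4 (Averaged chords).** *Let $\mathcal N$ be a model, and let $G$ be the compact group of rigid motions preserving it, with its Haar probability measure. For every short $f$ and all $x,y\in\mathcal N$,*
$$
\int_G\|f(\gamma x)-f(\gamma y)\|^2\,d\gamma\le\|x-y\|^2.\tag{3}
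$$
*For $\mathcal N=\mathbb S^d$ and any Lipschitz $f$, the left side is at most $d^{-1}\|x-y\|^2\int\|\nabla f\|_F^2\,d\mu_{\mathbb S^d}$.*

## 4 Comparing the Loss across Manifolds

The proofs for this section are in Appendix B.

### 4.1 Lower Bound from the Reach

**Theorem 4.1.** *Suppose $\mathcal M$ has reach at least $\tau$, or only normal curvature at most $1/\tau$. Then*
$$L_n(\mathcal M,t)\ge L_n(\mathbb S^d_\tau,t).$$
*If equality holds for a single pair $(n,t)$, then $\mathcal M$ is a round sphere of radius $\tau$.*

**Influence of Curvature.** Only the curvature part of the reach is needed, so narrow bottlenecks are allowed. Some extrinsic assumption is necessary. Nash's theorem embeds any closed Riemannian manifold isometrically in an arbitrarily small ball, and this makes $L_n(\cdot,t)$ arbitrarily small.

**Memorization.** The minimizer of the training loss denoises by averaging the training points with posterior weights $w_1,\dots,w_n$. By (1),
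$$
L_n(P,t)=2\log n-2\,\mathbb E\Big[-\sum_jw_j(X_t)\log w_j(X_t)\Big].
$$
The vanishing of this entropy marks collapse onto one training point [BBDM24]. Thus, among manifolds with reach at least $\tau$, the sphere keeps the weights most diffuse at every time and every sample size.

**Other Weightings and Densities.** A nonnegative nondecreasing weight in time is a mixture of indicators of half-lines. The inequalities of this section therefore persist under such weights, including the noise-prediction weight $h_t$.

If $a\mu_{\mathcal M}\le P\le b\mu_{\mathcal M}$, then Lemma 3.1 and $L_n\ge0$ give
$$aL_n(\mathcal M,t)\le L_n(P,t)\le bL_n(\mathcal M,t).$$
So the comparisons extend, with these factors, to the densities considered in [ZHZWC26].

### 4.2 Upper Bound under Bending

**Theorem 4.2.** *(a) Let $\mathcal N$ be a model and let $f$ be a short map from $\mathcal N$ into any Euclidean space. Then*
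$$L_n(f_\#\mu_{\mathcal N},t)\le L_n(\mathcal N,t),$$
*with equality if and only if $f$ is rigid.*

*(b) Let $f:\mathbb S^d\to\mathbb R^D$ be Lipschitz and nonconstant. Write $\mu=\mu_{\mathbb S^d}$ and $r^2=d^{-1}\int\|\nabla f\|_F^2\,d\mu$. Then*
$$
L_n(f_\#\mu,t)\le L_n(\mathbb S^d_r,t)-c\min_{A\text{ affine}}\int\|\nabla(f-A)\|_F^2\,d\mu,
$$
*where $c>0$ depends only on $d,n,t,r$.*

**Closed Curves.** For a closed curve $\Gamma$ of length $\ell$ and curvature at most $1/\tau$, the two theorems give
$$
L_n(\mathbb S^1_\tau,t)\le L_n(\Gamma,t)\le L_n(\mathbb S^1_{\ell/2\pi},t).
$$
At $n=\infty$, the right inequality is an isoperimetric theorem for the Gaussian channel. Among uniform inputs on closed curves of a given length, the circle carries the most information at every signal-to-noise ratio.

**Nonuniform Data.** Part (a) needs uniformity. If the mass on a circle is concentrated near two antipodal points, pulling them apart increases the loss. Part (b), however, applies to every distribution generated by a Lipschitz map from a spherical latent variable. For example, a positive continuous density $p$ on a closed curve can be parametrized by its distribution function. This gives (b) with $r^2=(2\pi)^{-2}\int_\Gamma p^{-1}\,ds$.

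### 4.3 Upper Bound from Intrinsic Curvature

The next result needs no symmetry of $\mathcal M$.

**Theorem 4.3.** *Suppose $d\ge2$ and $\mathcal M$ has Ricci curvature at least $(d-1)/r^2$.*

*(a) If $d=2$, then $L_n(\mathcal M,t)\le L_n(\mathbb S^2_r,t)$, with equality only for a round sphere of radius $r$.*

*(b) In every dimension, $L_\infty(\mathcal M,t)\le L_\infty(\mathbb S^d_{r'},t)$ with $r'=r\sqrt{d/(d-1)}$.*

At $n=\infty$, part (a) connects two classical inequalities. As $t\to0$ it becomes Bishop's area bound. As $t\to\infty$ it becomes the variance bound implied by Lichnerowicz's eigenvalue estimate. Part (b) is a short consequence of known functional inequalities, and we do not know whether $r'$ can be replaced by $r$ when $d\ge3$.

## 5 Large and Small Noise Analysis

The proofs for this section are in Appendix C.

### 5.1 Bending Transfers Loss to Small Noise

Theorem 4.2 may seem to conflict with the view that curvature makes learning harder. The following standard entropy asymptotic reconciles the two.

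**Proposition 5.1.** *Let $P$ have a positive continuous density $p$ with respect to volume on $\mathcal M$. As $t\to0$,*
$$L_\infty(P,t)=d\log\frac{\lambda_t}{2\pi e}-2\,\mathbb E\log p(X_0)+o(1).$$

The displayed terms are intrinsic. Bending therefore conserves the total loss and can only redistribute it over time. Theorem 4.2 determines the direction.

**Corollary 5.2.** *Let $\mathcal M$ be the image of a model $\mathcal N$ under a nonrigid isometric embedding. For every switching time $t>0$,*
$$
\lim_{t_0\to0}\int_{t_0}^t\big[e(\mathcal M,u)-e(\mathcal N,u)\big]du=\int_t^\infty\big[e(\mathcal N,u)-e(\mathcal M,u)\big]du>0.
$$

For uniform angles, directions and rotations, the usual encodings thus leave the least loss to the small-noise regime, wherever that regime is taken to begin.

### 5.2 A Single Noise Level

Corollary 5.2 shows that the instantaneous loss curves cross, so Theorem 4.2 has no pointwise version. Theorem 4.1 has none for $d=1$. The posterior on a circle is von Mises, which gives
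$$\mathrm{mmse}(\mu_{\mathbb S^1_r},\lambda)=\lambda^{-1}+(2r^2\lambda^2)^{-1}+O(\lambda^{-3}).$$
A larger circle therefore has smaller instantaneous loss at small noise.

A slightly weaker pointwise bound does hold. It is an extrinsic form of the van Trees inequality; compare [J10].

**Proposition 5.3.** *Let $P$ have a positive $C^1$ density $p$ on $\mathcal M$, and set $W=\mathbb E[\|\nabla\log p(X_0)\|^2+\|H(X_0)\|^2]$. Then*
$$
\mathrm{mmse}(P,\lambda)\ge\frac{d^2}{W+\lambda d},\qquad L_\infty(P,t)\ge d\log\Big(1+\frac{\lambda_td}{W}\Big).
$$
*In particular, under the assumptions of Theorem 4.1, $e(\mathcal M,t)\ge\frac d{d+1}e(\mathbb S^d_\tau,t)$.*

Letting $t\to0$ gives $-\mathbb E\log p\ge\frac d2\log(2\pi ed/W)$. This recovers Brendle's logarithmic Sobolev inequality for submanifolds [B22].

## 6 Conclusion

For uniform data, a curvature bound forces the optimal loss to be at least that of a round sphere. For the model manifolds, bending always moves population loss from large noise to small noise. The extremal shapes do not depend on the ambient dimension, the stopping time or the sample size. Two questions remain open: whether Theorem 4.3(a) holds for $d\ge3$, and whether Theorem 4.1 holds pointwise in time for $d\ge2$ and $n=\infty$.

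## References

- [ACFGH03] A. Abrams, J. Cantarella, J. Fu, M. Ghomi, R. Howard. Circles minimize most knot energies. *Topology*, 2003.
- [ADR24] I. Azangulov, G. Deligiannidis, J. Rousseau. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804.
- [AL25] G. Aishwarya, D. Li. The Kneser–Poulsen phenomena for entropy. *IMRN*, 2025.
- [ALPC19] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.
- [AMM85] I. Aharoni, B. Maurey, B. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel J. Math.*, 1985.
- [B22] S. Brendle. The logarithmic Sobolev inequality for a submanifold in Euclidean space. *Comm. Pure Appl. Math.*, 2022.
- [BBDM24] G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 2024.
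- [BD26] N. Brosse, A. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514.
- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- [C80] C. Croke. Some isoperimetric inequalities and eigenvalue estimates. *Ann. Sci. ENS*, 1980.
- [C97] J. Conway. *The Sensual (Quadratic) Form*. MAA, 1997.
- [FSLN26] G. Fu, T. Suzuki, W. S. Lee, A. Nitanda. Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822.
- [GMLZL26] J. Gu, M. Mardani, W. Lee, D. Zou, G. Lerman. Understanding latent diffusability via Fisher geometry. arXiv:2604.02751.
- [GSV05] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- [HLVZ23] A. Heimendahl, M. Lücke, F. Vallentin, M. Zimmermann. A semidefinite program for least distortion embeddings of flat tori into Hilbert spaces. Preprint, 2022–23.
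- [J10] P. Jupp. A van Trees inequality for estimators on manifolds. *J. Multivariate Anal.*, 2010.
- [L66] G. Lükő. On the mean length of the chords of a closed curve. *Israel J. Math.*, 1966.
- [LY26] R. Li, Z. Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133.
- [MS16] M. Makowski, J. Scheuer. Rigidity results, inverse curvature flows and Alexandrov–Fenchel type inequalities in the sphere. *Asian J. Math.*, 2016.
- [NSW08] P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.*, 2008.
- [P24] A. Petrunin. Veronese minimizes normal curvatures. Preprint, 2024.
- [P73] A. Pogorelov. *Extrinsic Geometry of Convex Surfaces*. AMS, 1973.
- [PAD24] P. Potaptchik, I. Azangulov, G. Deligiannidis. Linear convergence of diffusion models under the manifold hypothesis. arXiv:2410.09046.
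- [PP09] M. Payaró, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.
- [R26] D. Rawal. Rao-Blackwellized score matching on manifolds. arXiv:2605.25567.
- [RPD18] G. Reeves, H. Pfister, A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*, 2018.
- [RZ26] A. Raju, K. Zhang. The loss floor of denoising score matching: Fisher geometry from Schrödinger bridges. arXiv:2608.23916.
- [TY24] R. Tang, Y. Yang. Adaptivity of diffusion models to manifold structures. *AISTATS*, 2024.
- [ZHZWC26] Z. Zhang, K. Huang, T. Zhao, M. Wang, M. Chen. Diffusion model for manifold data: Score decomposition, curvature, and statistical complexity. arXiv:2603.20645.

## A Proofs in Section 3

### A.1 Proof of Lemma 3.1

Let $\phi$ be the standard Gaussian density on $\mathbb R^D$, and set $q_P(y)=\int\phi(y-\sqrt\lambda x)\,dP(x)$. By (1),
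$$L_\infty(P,t)=-2\int q_P\log q_P\,dy-D\log(2\pi e).$$
The case $n=\infty$ follows from concavity of $-s\log s$.

For finite $n$, we use the identity
$$
-s\log s=\int_0^\infty\big[1-e^{-us}-s(1-e^{-u})\big]\frac{du}{u^2},\qquad s\ge0.
$$
It holds because both sides vanish at $0$ and $1$ and have second derivative $-1/s$. By independence of the samples, $\mathbb E[-q_{\hat P_n}(y)\log q_{\hat P_n}(y)]$ equals
$$
\int_0^\infty\Big[1-\Big(\int e^{-u\phi(y-\sqrt\lambda x)/n}\,dP(x)\Big)^n-q_P(y)(1-e^{-u})\Big]\frac{du}{u^2}.
$$
The bracket is concave in $P$, since $z\mapsto z^n$ is convex on $[0,1]$. Apply Jensen's inequality to the bracket and integrate in $u$ and $y$. Fubini's theorem applies because all the densities involved are uniformly bounded and have a common Gaussian envelope. ∎

### A.2 Proof of Lemma 3.2

First let $n=\infty$. Draw $U\sim\mu$ and observe $af(U)+B_a$ and $bg(U)+B'_b$, where $B,B'$ are independent Brownian motions. Let $F(a,b)$ be the mutual information between $U$ and these observations. Write $C_{fg}$ for the posterior cross-covariance of $f(U)$ and $g(U)$.

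Applying I-MMSE to one observation conditionally on the other gives
$$\partial_aF=\tfrac12\mathbb E\operatorname{tr}C_{ff},\qquad\partial_bF=\tfrac12\mathbb E\operatorname{tr}C_{gg}.$$
By the filtering equation, the posterior mean of any bounded $k(U)$ is a martingale in $a$. Its differential is $C_{kf}\,d\widetilde B_a$, where $\widetilde B$ is the innovation Brownian motion. Itô's isometry gives
$$\partial_a\mathbb E\operatorname{tr}C_{kk}=-\mathbb E\|C_{kf}\|_F^2,$$
and the same holds with $(b,g)$ in place of $(a,f)$. These expressions are continuous on $[0,\infty)^2$ by bounded convergence.

Let $U'$ be a posterior replica, and let bars denote centering by the posterior mean. Then
$$\mathbb E\|f(U)-f(U')\|^2=2\,\mathbb E\operatorname{tr}C_{ff},$$
$$\mathbb E\|C_{fg}\|_F^2=\mathbb E\big[\langle\bar f(U),\bar f(U')\rangle\langle\bar g(U),\bar g(U')\rangle\big].$$
Hence $\varphi(s)=2F((1-s)\lambda,s\lambda)$ satisfies
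$$
\varphi'(s)=\frac\lambda2\,\mathbb E\Delta(U,U'),\qquad
\varphi''(s)=-\lambda^2\,\mathbb E\big(\langle\bar f(U),\bar f(U')\rangle-\langle\bar g(U),\bar g(U')\rangle\big)^2\le0.
$$
This proves (2). Every posterior has a positive density with respect to $\mu$, so $\mu\otimes\mu\ll\omega_s$.

Equality in (2) forces $\varphi''\equiv0$. The two centered inner products then agree almost everywhere for some value of the observations. By continuity they agree on $(\operatorname{supp}\mu)^2$, including its diagonal. Thus $\Delta=0$ there.

For finite $n$, apply this argument to the empirical measure of $U_1,\dots,U_n$ and take expectations. Given the sample, the replica pair equals $(U_1,U_2)$ with positive probability, which gives absolute continuity. Equality in expectation forces equality for almost every sample, and hence $\Delta(U_1,U_2)=0$ almost surely. ∎

### A.3 Proof of Lemma 3.3

Rescale so that $\tau=1$.

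**Step 1. Bow lemma.** Let $c:[-\ell/2,\ell/2]\to\mathcal M$ be a unit-speed geodesic with $\ell\le2\pi$. Since $\|c''\|\le1$, the angle between $c'(s)$ and $c'(0)$ is at most $|s|\le\pi$. Projecting onto $c'(0)$ gives
$$
\|c(\ell/2)-c(-\ell/2)\|\ge\int_{-\ell/2}^{\ell/2}\cos s\,ds=2\sin(\ell/2).\tag{4}
$$
In particular, closed geodesics have length at least $2\pi$.

**Step 2. Charts.** By the Gauss equation, the sectional curvature of an orthonormal pair $v,w$ is
$$\langle\mathrm{II}(v,v),\mathrm{II}(w,w)\rangle-\|\mathrm{II}(v,w)\|^2\le1.$$
Klingenberg's lemma and Step 1 show that the injectivity radius is at least $\pi$. So $E_x$ is a diffeomorphism onto the open geodesic ball $B(x,\pi)$. By Rauch's comparison theorem, it does not shorten any tangent vector. For $d=1$, both statements follow directly from Step 1.

**Step 3. Expansion of chords.** Let $u,u'$ have spherical distances $\rho,\rho'<\pi$ from $o$, and spherical distance $\theta$ from each other. The path through $-o$ gives
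$$\theta\le2\pi-\rho-\rho'.\tag{5}$$
Put $\ell=d_{\mathcal M}(E_x(u),E_x(u'))$. A path between these two points that stays in $B(x,\pi)$ has length at least $\theta$, by Step 2. A path that leaves the ball has length at least $(\pi-\rho)+(\pi-\rho')$, which is at least $\theta$ by (5). Hence $\ell\ge\theta$.

The path through $x$, together with (5), gives $\ell\le\rho+\rho'\le2\pi-\theta$. Thus $\ell\in[\theta,2\pi-\theta]$. Applying (4) to a minimizing geodesic,
$$\|E_x(u)-E_x(u')\|\ge2\sin(\ell/2)\ge2\sin(\theta/2)=\|u-u'\|.$$

**Step 4. Averaging.** The measure $\nu_x$ is the law of $\mathrm{Exp}_x(RV)$. Here $V$ is a uniform unit vector in $T_x\mathcal M$, and $R$ is independent with density proportional to $\sin^{d-1}$ on $(0,\pi)$.

When $x\sim\mu_{\mathcal M}$, the pair $(x,V)$ has the normalized Liouville measure, which the geodesic flow preserves. Therefore $\mathrm{Exp}_x(RV)\sim\mu_{\mathcal M}$ conditionally on each value of $R$. ∎

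### A.4 Proof of Lemma 3.4

**Step 1. A Fourier inequality.** Let $F$ be a vector-valued Lipschitz function on $(\mathbb R/2\pi\mathbb Z)^m$. Let $\psi$ be uniform on this torus and let $\varepsilon$ be an independent vector of uniform signs, acting coordinatewise. Parseval's identity gives
$$
\begin{aligned}
\mathbb E\|F(\psi+\varepsilon\theta)-F(\psi)\|^2&=2\sum_{k\in\mathbb Z^m}\|\hat F_k\|^2\Big(1-\prod_i\cos k_i\theta_i\Big)\\
&\le\sum_i2(1-\cos\theta_i)\,\mathbb E\|\partial_iF(\psi)\|^2.
\end{aligned}\tag{6}
$$
We used $1-\prod_ic_i\le\sum_i(1-c_i)$ for $c_i\in[-1,1]$, and $1-\cos k\theta\le k^2(1-\cos\theta)$ for integers $k$. The latter is strict when $|k|\ge2$ and $\theta\notin2\pi\mathbb Z$.

**Step 2. Tori through two points.** A Clifford torus is a product of round circles in mutually orthogonal planes. In every model of type (M1), any two points lie on a Clifford torus $\mathbb T\subset\mathcal N$ for which each map $\theta\mapsto\psi+\varepsilon\theta$ extends to an element of $G$:

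- For a sphere, take a great circle.
- For $SO(m)$, left and right multiplications move the two points to the identity and a block-diagonal rotation. The block-diagonal rotations form a Clifford torus. Multiplication realizes its translations, and conjugation by diagonal sign matrices realizes its sign changes.
- For a Grassmannian of $k$-planes in dimension $m$, pass to orthogonal complements if necessary so that $2k\le m$. Principal angles provide orthonormal vectors $a_1,b_1,\dots,a_k,b_k$ such that both planes belong to the family spanned by the vectors $\cos(\theta_i/2)a_i+\sin(\theta_i/2)b_i$. The corresponding projections are
$$\tfrac12\sum_i\big[a_ia_i^*+b_ib_i^*+\cos\theta_i\,(a_ia_i^*-b_ib_i^*)+\sin\theta_i\,(a_ib_i^*+b_ia_i^*)\big],$$
and these form a Clifford torus. Rotations and reflections of the planes $(a_i,b_i)$ act by conjugation and give the required maps.
- The property is preserved by rescaling and by products.

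Give $x,y$ the coordinates $0,\theta$ on $\mathbb T$, and let $r_i$ be its radii. By invariance of Haar measure, the left side of (3) is the average over $\gamma$ of the left side of (6), with $F=f\circ\gamma|_{\mathbb T}$. Shortness gives $\|\partial_iF\|\le r_i$, while $\sum_i2r_i^2(1-\cos\theta_i)=\|x-y\|^2$. This proves (3).

On $\mathbb S^d$, the average of $\|\partial_1F\|^2$ over $\gamma$ and $\psi$ is $d^{-1}\int\|\nabla f\|_F^2\,d\mu_{\mathbb S^d}$. This proves the last assertion of the lemma.

**Step 3. Models of type (M2).** Let $\theta$ be the coordinate difference between $y$ and $x$. Put $k^1=(1,0)$, $k^2=(0,1)$ and $k^3=(1,1)$. For $k\in\mathbb Z^2$, define
$$
\Phi(k)=|e^{ik\cdot\theta}-1|^2,\qquad Q(k)=\big|k_1(e^{i\theta_1}-1)+k_2e^{i\theta_1}(e^{i\theta_2}-1)\big|^2.
$$
The quadratic form $Q$ is positive semidefinite and agrees with $\Phi$ at each $k^j$.

We claim that $R=Q-\Phi\ge0$. The parallelogram law for $Q$ and the product inequality in Step 1 give
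$$R(k+l)+R(k-l)\ge2R(k)+2R(l).$$
Regard vectors up to sign. In Conway's topograph [C97], every primitive vector is reached from $\{k^1,k^2,k^3\}$ by moves $\{k,l,k-l\}\mapsto\{k,l,k+l\}$ that never remove the most recently added vector.

We show by induction that $R$ is nonnegative on the current triple and largest at its newest vector. On the initial triple $R$ vanishes. At each move the hypothesis gives $R(k-l)\le R(k)+R(l)$, and hence $R(k+l)\ge R(k)+R(l)$. This proves the claim for primitive vectors. The bound $\Phi(jk)\le j^2\Phi(k)$ extends it to all of $\mathbb Z^2$.

Shortness and Parseval's identity give $\sum_k\|\hat f_k\|^2kk^\top\preceq\sum_jr_j^2k^j(k^j)^\top$. Therefore
$$
\mathbb E\|f(\psi+\theta)-f(\psi)\|^2=\sum_k\|\hat f_k\|^2\Phi(k)\le\sum_k\|\hat f_k\|^2Q(k)\le\sum_jr_j^2Q(k^j)=\|x-y\|^2.
$$
Translations of the torus belong to $G$. Applying this bound to each $f\circ\gamma$ and averaging proves (3). ∎

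## B Proofs in Section 4

### B.1 Proof of Theorem 4.1

Apply the identity in Lemma 3.2 on the punctured sphere, with $f$ the inclusion and $g=E_x$. Lemma 3.3 gives $\Delta\ge0$, so $L_n(\nu_x,t)\ge L_n(\mathbb S^d_\tau,t)$. By Lemmas 3.1 and 3.3,
$$
L_n(\mathcal M,t)\ge\int L_n(\nu_x,t)\,d\mu_{\mathcal M}(x)\ge L_n(\mathbb S^d_\tau,t).
$$

Suppose equality holds. Then $L_n(\nu_x,t)=L_n(\mathbb S^d_\tau,t)$ for some $x$. The absolute continuity in Lemma 3.2 and the continuity of $\Delta$ force $\Delta\equiv0$. So $E_x$ is rigid, and the closed set $\mathcal M$ contains a round $d$-sphere of radius $\tau$. This sphere is open and closed in the connected $d$-manifold $\mathcal M$, and therefore equals it. ∎

### B.2 Proof of Theorem 4.2

(a) Apply Lemma 3.2 with the inclusion of $\mathcal N$ as the reference map. Gaussian noise is rotation invariant and $G$ preserves $\mu_{\mathcal N}$. Hence $\omega_0$ is invariant under $(x,y)\mapsto(\gamma x,\gamma y)$. By (2) and (3),
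$$
L_n(f_\#\mu_{\mathcal N},t)-L_n(\mathcal N,t)\le\frac\lambda2\int\Big[\int_G\|f(\gamma x)-f(\gamma y)\|^2d\gamma-\|x-y\|^2\Big]d\omega_0\le0.
$$
The first inequality is strict unless $\Delta=0$ almost everywhere. By continuity, that means $f$ is rigid.

(b) Use the reference map $r\cdot\mathrm{id}$ and define
$$\mathcal B(F)=\int\|F(x)-F(y)\|^2\,d\omega_0.$$
This quadratic form is rotation invariant and bounded by $4\int\|F\|^2d\mu$. Expand $F=\sum_kF_k$ in spherical harmonics. Schur's lemma gives
$$
\mathcal B(F)=\sum_{k\ge1}b_k\int\|\nabla F_k\|_F^2\,d\mu,\qquad0\le b_k\le\frac4{k(k+d-1)}.
$$
The numbers $b_k$ depend only on $d,n,t,r$, and $b_1=\mathcal B(\mathrm{id})/d$.

Lemma 3.4 gives $\mathcal B(F)\le b_1\int\|\nabla F\|_F^2d\mu$. A zonal harmonic of degree $k\ge2$ has a nonzero Fourier coefficient of frequency $k$ on each great circle through its pole, and hence on an open set of great circles. On these circles (6) is strict whenever $x\ne y$. Since $\omega_0$ is not concentrated on the diagonal, $b_k<b_1$.

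As $b_k\to0$, the constant $c=\frac\lambda2(b_1-\sup_{k\ge2}b_k)$ is positive. By (2) and the definition of $r$,
$$
L_n(\mathbb S^d_r,t)-L_n(f_\#\mu,t)\ge\frac\lambda2\sum_{k\ge1}(b_1-b_k)\int\|\nabla f_k\|_F^2\,d\mu\ge c\int\|\nabla(f-f_0-f_1)\|_F^2\,d\mu.
$$
The map $f_0+f_1$ is affine. ∎

### B.3 Proof of Theorem 4.3

(a) Rescale so that $r=1$. It suffices to find a map $T:\mathbb S^2\to\mathcal M$ that is 1-Lipschitz for geodesic distances and satisfies $T_\#\mu_{\mathbb S^2}=\mu_{\mathcal M}$. Theorem 4.2(a) then gives the inequality and its equality case.

The construction of $T$ is not ours. We recall it from recent work on E. Milman's contraction conjecture, which we attribute from memory to Han and Zhu. We derive it here from two published results.

- A smooth metric on the two-sphere with Gauss curvature greater than $1$ embeds isometrically in $\mathbb S^3$ as a smooth strictly convex surface [P73].
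- The inverse mean curvature flow of such a surface remains strictly convex on a maximal finite time interval. At the end of this interval, the surfaces converge in $C^1$, as graphs, to an equator [MS16].

Passing to the finite universal cover, we may assume that $\mathcal M$ is a topological sphere. Multiply its distances by $1-\epsilon$, embed it in $\mathbb S^3$, and run the flow. Let $\mathsf g$ be the induced metric and $\mathsf h\succ0$ the scalar second fundamental form. The evolution equations are
$$\partial_s\mathsf g=\frac{2\mathsf h}{\operatorname{tr}_{\mathsf g}\mathsf h}\succ0,\qquad\partial_s(d\mathrm{Area})=d\mathrm{Area}.$$
So the inverse flow maps are 1-Lipschitz and preserve normalized area.

Compose them with the graph parametrizations over the limiting equator. The Lipschitz constants and Jacobians of these parametrizations tend to $1$ uniformly. By the Arzelà–Ascoli theorem, a subsequence of the compositions converges to a measure-preserving map $\mathbb S^2\to\mathcal M$. This map is $(1-\epsilon)^{-1}$-Lipschitz for the original metric. A second subsequential limit as $\epsilon\to0$ gives $T$.

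(b) Put $\kappa=(d-1)/r^2$. The entropy–energy inequality [BGL14, Theorem 6.8.1] states that every smooth positive probability density $\rho$ with respect to $\mu_{\mathcal M}$ satisfies
$$
\int\rho\log\rho\,d\mu_{\mathcal M}\le\frac d2\log\Big(1+\frac1{\kappa d}\int\|\nabla\log\rho\|^2\rho\,d\mu_{\mathcal M}\Big).
$$
Following [ALPC19], apply it to the posterior density $\rho_Y$ given $Y=\sqrt\lambda X_0+Z$. We have $\nabla\log\rho_Y(X_0)=\sqrt\lambda\,\pi_{X_0}Z$, where $\pi_x$ projects onto $T_x\mathcal M$. Its mean squared norm is $\lambda d$. Jensen's inequality gives
$$L_\infty(\mathcal M,t)\le d\log\Big(1+\frac{\lambda r^2}{d-1}\Big)=d\log\Big(1+\frac{\lambda r'^2}d\Big).$$
The right side is at most $L_\infty(\mathbb S^d_{r'},t)$, by Proposition 5.3 with $W=d^2/r'^2$. ∎

## C Proofs in Section 5

### C.1 Proof of Proposition 5.1 and Corollary 5.2

For $x\in\mathcal M$ and $z\in\mathbb R^D$, define
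$$
K_\lambda(x,z)=\Big(\frac\lambda{2\pi}\Big)^{d/2}\int e^{-\|z-\sqrt\lambda(x'-x)\|^2/2}\,dP(x').
$$
By (1),
$$L_\infty(P,t)=d\log\frac\lambda{2\pi}-D-2\,\mathbb E\log K_\lambda(X_0,Z).$$
Every Euclidean ball of radius $s$ has $P$-mass at most $Cs^d$. A ball of radius $s\le1$ centered on $\mathcal M$ has mass at least $cs^d$. Hence $c'e^{-\|z\|^2}\le K_\lambda\le C'$ for $\lambda\ge1$.

Dilating about $x$ by $\sqrt\lambda$ and multiplying by $\lambda^{d/2}$ makes $P$ converge to $p(x)$ times Lebesgue measure on the tangent space. The upper mass bound controls the tails, so
$$K_\lambda(x,z)\to p(x)\,e^{-\|z-\pi_xz\|^2/2}.$$
Dominated convergence and $\mathbb E\|Z-\pi_xZ\|^2=D-d$ prove the proposition.

For the corollary, the proposition gives $L_\infty(\mathcal M,t_0)-L_\infty(\mathcal N,t_0)\to0$. Splitting the integral (1) at $t$ gives the identity. Positivity is Theorem 4.2(a). ∎

### C.2 Proof of Proposition 5.3

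Let $Y=\sqrt\lambda X_0+Z$. Let $\rho_Y$ be the posterior density with respect to volume, and set $m=\mathbb E[X_0\mid Y]$. The divergence theorem on $\mathcal M$ reads $\int\operatorname{div}_{\mathcal M}V=-\int\langle V,H\rangle$. Apply it to $V(x)=\rho_Y(x)(x-m)$ and average over $Y$. This gives
$$
-d=\mathbb E\big\langle X_0-m,\ H(X_0)+\nabla\log p(X_0)+\sqrt\lambda\,\pi_{X_0}Z\big\rangle.
$$
The second vector has mean squared norm $W+\lambda d$, because $H$ is normal, $\nabla\log p$ is tangent, and $Z$ is independent of $X_0$. The Cauchy–Schwarz inequality gives the first bound, and integration in $\lambda$ gives the second.

For uniform data with normal curvature at most $1/\tau$, we have $W\le d^2/\tau^2$. Thus
$$\mathrm{mmse}(\mu_{\mathcal M},\lambda)\ge\frac{d\tau^2}{d+\lambda\tau^2}.$$
On $\mathbb S^d_\tau$, the best linear estimator has risk $(d+1)\tau^2/(d+1+\lambda\tau^2)$. Comparing the two expressions proves the last assertion. ∎
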